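\documentclass[11pt]{amsproc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bA}{\mathbf A}
\newcommand{\bI}{\mathbf I}
\newcommand{\bV}{\mathbf V}
\newcommand{\bb}{\mathbf b}
\newcommand{\bx}{\mathbf x}
\newcommand{\compl}{\mathbb C}
\newcommand{\real}{\mathbb R}
\newcommand{\df}{\,\mathrm d}
\newcommand{\ex}{\mathrm e}
\newcommand{\im}{\mathrm i}
\newcommand{\OO}{\mathrm O}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\imag}{Im}
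\DeclareMathOperator{\res}{Res}

\title{A near-minimax weight for the Akhiezer iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Akhiezer iteration of Ballew and Trogdon solves shifted linear systems without inner products by expanding the resolvent in orthogonal polynomials on a union $\Sigma$ of $g+1$ real intervals. We construct an explicit weight, depending only on $\Sigma$, for which the iteration is nearly minimax. For normal matrices with spectrum in $\Sigma$, its error is at most $4\sqrt{g+1}$ times the worst-case error of the best Krylov approximation. This holds at every step, for every complex shift outside $\Sigma$, and for all lengths and positions of the intervals. The order $\sqrt{g+1}$ is sharp: on suitable sets, no weight in the class considered by Ballew and Trogdon achieves a factor below $(\frac12-\varepsilon)\sqrt{g+1}$. We also give explicit bounds for general matrices in terms of spectral sets, and show that the new weight gives near-best approximations to all continuous functions on $\Sigma$, with an additional logarithmic factor.
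\end{abstract}

\maketitle

\section{Introduction}

The Akhiezer iteration \cite{BT} extends the Chebyshev iteration to matrices $\bA$ whose eigenvalues cluster around a set
\[
\Sigma=\bigcup_{j=1}^{g+1}[a_j,b_j],\qquad a_1<b_1<a_2<\dots<b_{g+1}.
\]
Given a weight $w$ on $\Sigma$ with orthonormal polynomials $p_0,p_1,\ldots$ and a shift $z\in\compl\setminus\Sigma$, it approximates the solution of $(\bA-z\bI)\bx=\bb$ by
\begin{equation}\label{eq:iter}
\bx_k=\sum_{j=0}^{k-1}\left(\int_\Sigma\frac{p_j(s)w(s)}{s-z}\df s\right)p_j(\bA)\bb.
\end{equation}
Because of the three-term recurrence, a step costs one matrix-vector product and no inner products, and the same vectors $p_j(\bA)\bb$ serve all shifts.

Ballew and Trogdon allow any weight of the form
\begin{equation}\label{eq:class}
w(x)=h_j(x)(x-a_j)^{\alpha_j/2}(b_j-x)^{\beta_j/2},\quad x\in(a_j,b_j),\qquad \alpha_j,\beta_j\in\{-1,1\},
\end{equation}
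with $h_j$ positive on, and analytic near, $[a_j,b_j]$. Let $\gamma$ be the Green's function of the complement of $\Sigma$ with pole at infinity. Their main convergence theorem \cite[Section 4.1]{BT} assumes that $\bA=\bV\operatorname{diag}(\lambda_j)\bV^{-1}$, that no $\lambda_j$ is an endpoint of $\Sigma$, and that $\nu:=\max_j\gamma(\lambda_j)-\gamma(z)<0$. Its conclusion is
\begin{equation}\label{eq:old}
\|\bx_k-(\bA-z\bI)^{-1}\bb\|_2\le c\,\|\bV\|_2\|\bV^{-1}\|_2\|\bb\|_2\frac{\ex^{k\nu}}{1-\ex^{\nu}}.
\end{equation}
The constant $c$ comes from asymptotics in which $\Sigma$, $w$ and $z$ are fixed. It depends on the eigenvalues and is not estimated. The iteration has since been applied to Sylvester equations \cite{BTW}, again with a geometric rate determined by $\gamma$.

A rate does not say how far the $k$th iterate is from the best possible one, particularly when $z$ is close to $\Sigma$ or the intervals and gaps have very different sizes. The natural benchmark is
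\begin{equation}\label{eq:bench}
\cE_k(z)=\min_{\deg q<k}\ \max_{x\in\Sigma}\left|\frac1{x-z}-q(x)\right|.
\end{equation}
This is the worst-case error, over Hermitian $\bA$ with spectrum in $\Sigma$ and unit vectors $\bb$, of the best approximation from the $k$-dimensional Krylov space (Remark~\ref{r:bench}). No Krylov method can guarantee a smaller error, even with inner products.

Minimax polynomials on two intervals were used to solve linear systems by de Boor and Rice \cite{dBR}, but in general they obey no three-term recurrence. Saad \cite{Saad} therefore turned to least-squares polynomials, with a Chebyshev weight on each interval. If such a weight, with equal masses, is used in \eqref{eq:iter}, the usual comparison of the $L^2$ and uniform norms gives an error within the factor $1+\sqrt{2(g+1)k}$ of \eqref{eq:bench}. This factor grows with $k$. Widom \cite{Widom} found the large-degree asymptotics of both orthogonal and minimax polynomials on a fixed set. Non-asymptotic bounds for minimax residual polynomials are proved in \cite{Schiefermayr,CSZ}, and recent related work includes \cite{AZ,DZ}. These results estimate extremal norms, with upper bounds that depend on the geometry of the set, and they do not produce an iteration. For the Lanczos method, which does use inner products, Chen and Persson \cite{CP} obtained sharp instance-wise near-optimality factors for positive definite matrices and Stieltjes functions, in terms of the condition number.

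In this paper, we show that the right weight makes \eqref{eq:iter} nearly minimax. The weight is
\begin{equation}\label{eq:wstar}
w_*(x)=\frac1{g+1}\sum_{j=1}^{g+1}w_j(x),\qquad
w_j(x)=\frac1\pi\,\frac{\prod_{i<j}|x-b_i|\prod_{i>j}|x-a_i|}{\prod_{i=1}^{g+1}\sqrt{|x-a_i||x-b_i|}}.
\end{equation}
The last term $w_{g+1}$ is the Akhiezer weight of \cite{BT}, so we call $w_*$ the \emph{averaged Akhiezer weight}. It belongs to the class \eqref{eq:class}, so the algorithm itself is unchanged. For $w=w_*$ and every normal $\bA$ with spectrum in $\Sigma$, we prove that
\begin{equation}\label{eq:new}
\|\bx_k-(\bA-z\bI)^{-1}\bb\|_2\le4\sqrt{g+1}\;\cE_k(z)\,\|\bb\|_2,\qquad k\ge1,\quad z\in\compl\setminus\Sigma.
\end{equation}
We know of no earlier inner product-free three-term iteration on several intervals with a proven near-optimality factor independent of the step, the shift and the geometry. For general matrices, our bound yields the rate in \eqref{eq:old} for $w=w_*$ with an explicit constant. It allows eigenvalues at the endpoints and also applies to non-diagonalizable matrices.

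The choice of weight matters, and the dependence on $g$ cannot be improved. For almost every $\Sigma$ with $g\geq1$ and $0\notin\Sigma$, a weight \eqref{eq:class} that vanishes at an endpoint, as the Akhiezer weight does, satisfies \eqref{eq:new} at $z=0$ with no finite constant. For suitable $\Sigma$, every weight \eqref{eq:class} loses at least a factor $(\frac12-\varepsilon)\sqrt{g+1}$ at $z=0$.

The proof of \eqref{eq:new} uses no asymptotics. The weights $w_j$ and $w_*$ are reflectionless, a notion from the spectral theory of Jacobi matrices \cite{SY,PR}. For such weights, the Stieltjes transform of the error satisfies a mean value identity. Testing this identity against one explicit function with positive real part bounds the error at a point by its $L^2$ norm. The same function then gives a matching lower bound on $\cE_k(z)$ by duality.

Section~\ref{s:notation} fixes notation, and Section~\ref{s:weights} proves the pointwise estimates for reflectionless weights. Section~\ref{s:iter} contains the error bounds for linear systems and matrix functions, and Section~\ref{s:sharp} treats sharpness, with one construction deferred to Appendix~\ref{ap:lower}. Examples and open questions follow in Sections~\ref{s:examples} and~\ref{s:discuss}.

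\section{Orthogonal polynomials and their Stieltjes transforms}\label{s:notation}

\subsection{Orthogonal polynomials}
Write $\Sigma^\circ=\bigcup_j(a_j,b_j)$, $\Omega=(\compl\cup\{\infty\})\setminus\Sigma$ and $d=b_{g+1}-a_1$. A weight is a positive continuous function $w$ on $\Sigma^\circ$ with integral one. The norm of $L^2_w(\Sigma)$ is $\|\cdot\|_w$, and the uniform norm on $\Sigma$ is $\|\cdot\|_\Sigma$. Let $\cP_k$ be the space of complex polynomials of degree less than $k$. The orthogonal projection of $L^2_w(\Sigma)$ onto $\cP_k$ is
\[
\Pi_kf(x)=\int_\Sigma K_k(x,y)f(y)w(y)\df y,\qquad K_k(x,y)=\sum_{j=0}^{k-1}p_j(x)p_j(y).
\]
For $z\in\compl\setminus\Sigma$ and $k\geq 1$, define the rational functions
\[
f_z(x)=\frac1{x-z},\qquad e_{k,z}=f_z-\Pi_kf_z.
\]
The error of \eqref{eq:iter} is then $(\bA-z\bI)^{-1}\bb-\bx_k=e_{k,z}(\bA)\bb$. It is convenient to set $e_{k,\infty}=p_k$. Finally, $\gamma(\cdot,z)$ is the Green's function of $\Omega$ with pole at $z$, extended by zero to $\Sigma$, and $\gamma=\gamma(\cdot,\infty)$. In the notation of \cite{BT}, $\gamma=\re\mathfrak g$.

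\subsection{Stieltjes transforms}
For an integrable function $f$ on $\Sigma$, let
\[
\cS[f](\zeta)=\int_\Sigma\frac{f(s)}{s-\zeta}\df s,\qquad\zeta\in\Omega.
\]
Subscripts $\pm$ denote boundary values on $\Sigma^\circ$ from above and below. Let $\cA$ be the set of bounded analytic functions on $\Omega$ that extend continuously to $\Sigma^\circ$ from each side.

We use the residue theorem in the following form. Suppose that $F$ is meromorphic in $\compl\setminus\Sigma$ with finitely many poles, extends continuously to $\Sigma^\circ$ from each side, is $\OO(|\zeta-c|^{-1/2})$ at each endpoint $c$, and equals $F_1/\zeta+\OO(\zeta^{-2})$ at infinity. Then
\begin{equation}\label{eq:res}
\frac1{2\pi\im}\int_\Sigma(F_+-F_-)\df x=\sum_{\zeta\in\compl\setminus\Sigma}\res_\zeta F-F_1.
\end{equation}

\section{Averaged Akhiezer polynomials}\label{s:weights}

\subsection{Reflectionless weights and notation}
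Let $R$ be the function analytic in $\compl\setminus\Sigma$ with $R(\zeta)^2=\prod_j(\zeta-a_j)(\zeta-b_j)$ and $R(\zeta)\sim\zeta^{g+1}$ at infinity. On $(a_j,b_j)$, we have $R_\pm=\pm\im(-1)^{g+1-j}|R|$.

\begin{definition}
We call $w$ \emph{reflectionless} if $w=|D|/(\pi|R|)$, where $D$ is a monic polynomial of degree $g$ with one zero in each closed gap $[b_j,a_{j+1}]$, $j=1,\dots,g$.
\end{definition}

A real monic $D$ of degree $g$ has this property exactly when $(-1)^{g+1-j}D\ge0$ on $[a_j,b_j]$ for all $j$. Hence reflectionless weights form a convex set, and
\[
G=-D/R\qquad\text{satisfies}\qquad G_\pm=\pm\im\pi w.
\]
Applying \eqref{eq:res} to $G$, to $Gf_z$ and to $G\phi$ shows that $w$ has integral one, that $G=\cS[w]$, and that
\begin{equation}\label{eq:mean}
\frac12\int_\Sigma(\phi_++\phi_-)w\df x=\phi(\infty),\qquad\phi\in\cA.
\end{equation}
Each zero $c$ of $G$ in $\compl\setminus\Sigma$ is real, and $G'(c)=\int_\Sigma(s-c)^{-2}w(s)\df s>0$.

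The weights $w_j$ and $w_*$ of \eqref{eq:wstar} are reflectionless, with numerators
\[
D_j(x)=\prod_{i<j}(x-b_i)\prod_{i>j}(x-a_i),\qquad D_*=\frac1{g+1}\sum_{j=1}^{g+1}D_j.
\]
Define $W$ on $\Sigma^\circ$ by $W=w_j$ on $(a_j,b_j)$. The zero of $D_j$ in each gap is the point of that gap farthest from $[a_j,b_j]$. Therefore,
\begin{equation}\label{eq:env}
w\le W\le(g+1)w_*\qquad\text{for every reflectionless }w.
\end{equation}
On $[a_j,b_j]$ we have $|D_*|\ge|D_j|/(g+1)>0$. Thus $w_*$ is of the form \eqref{eq:class} with all exponents equal to $-1$.

\subsection{Test functions}
For $x\in(a_j,b_j)$, define
\[
U_x(\zeta)=\frac{R(\zeta)}{(\zeta-x)D_j(\zeta)},\quad\zeta\in\Omega,\qquad\qquad
s_x(y)=\frac1{\pi w_j(y)|y-x|},\quad y\in\Sigma^\circ\setminus\{x\}.
\]
The exponential representation in the next proof is of the type used by Pommerenke \cite{Pommerenke} to compute the analytic capacity of real sets.

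\begin{lemma}\label{l:test}
Let $x\in\Sigma^\circ$ and $t>0$.
\begin{enumerate}
\item[(i)] $U_x$ is analytic in $\Omega$, with $\re U_x>0$ and $U_x(\infty)=1$.
\item[(ii)] Both boundary values of $U_x$ on $\Sigma^\circ\setminus\{x\}$ are purely imaginary and have modulus $s_x$. Moreover, $\eta U_x(x+\im\eta)\to1/(\pi W(x))$ as $\eta\downarrow0$.
\item[(iii)] The functions $1/(t+U_x)$ and $U_x/(t+U_x)$ belong to $\cA$ and have positive real part. For every reflectionless $w$,
\begin{equation}\label{eq:dist}
\int_\Sigma\frac{s_x^2}{t^2+s_x^2}\,w\df y=\frac1{1+t}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\int_a^b(s-\zeta)^{-1}\df s=\log\frac{\zeta-b}{\zeta-a}$, we have
\[
U_x(\zeta)=\exp\left(\frac12\int_\Sigma\frac{\operatorname{sign}(s-x)}{s-\zeta}\df s\right).
\]
The imaginary part of the exponent has modulus at most $\frac12\int_\Sigma|\imag\zeta|\,|s-\zeta|^{-2}\df s<\pi/2$, which proves (i). Part (ii) follows from $U_x(\zeta)=-1/((\zeta-x)\cS[w_j](\zeta))$ and $\cS[w_j]_\pm=\pm\im\pi w_j$. The functions in (iii) have positive real part by (i), and they are bounded because $|t+U_x|\ge\max\{t,|U_x|\}$. They extend continuously to $x$ because $U_x(\zeta)\to\infty$ as $\zeta\to x$. Finally, \eqref{eq:dist} is the real part of \eqref{eq:mean} for $\phi=U_x/(t+U_x)$.
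\end{proof}

\subsection{Pointwise bounds}
In this subsection, $w$ is reflectionless, $k\ge1$ and $z\in\Omega$, with $z=\infty$ allowed. Write
\begin{equation}\label{eq:N}
e=e_{k,z},\qquad\Phi=\cS[\bar ew],\qquad N=\frac{|\Phi_+|^2+|\Phi_-|^2}{2\pi^2w^2}.
\end{equation}
On $\Sigma$, the function $\bar e$ agrees with a rational function $h$ that has no poles on $\Sigma$. The difference
\[
\Phi(\zeta)-h(\zeta)G(\zeta)=\int_\Sigma\frac{h(s)-h(\zeta)}{s-\zeta}w(s)\df s
\]
is analytic in a neighborhood of $\Sigma$. Hence $\Phi=\OO(1+|G|)$ near $\Sigma$, the functions $\Phi_\pm$ and $N$ are continuous on $\Sigma^\circ$, and
\begin{equation}\label{eq:jump}
\Phi_+-\Phi_-=2\pi\im\,\bar ew,\qquad\text{so that}\qquad|e|^2\le N.
\end{equation}
Since $\bar e$ is orthogonal to $\cP_k$, we also have $\Phi(\zeta)=\OO(\zeta^{-k-1})$ at infinity.

The next lemma is the main tool. For $\phi=1$, the identity \eqref{eq:planch} behind it is a Plancherel formula of the kind familiar from rank-one perturbation theory \cite{Clark}. The principle that the squared modulus of an extremal function gives a representing measure is standard in the theory of uniform algebras \cite{Gamelin}.

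\begin{lemma}\label{l:rep}
If $\phi\in\cA$, $\re\phi\ge0$ and $\re\phi_+=\re\phi_-$, then
\[
\int_\Sigma N\,(\re\phi_+)\,w\df x\le2\|e\|_w^2\re\phi(z).
\]
In particular, $\int_\Sigma Nw\df x\le2\|e\|_w^2$.
\end{lemma}

\begin{proof}
First apply \eqref{eq:res} to $F=\phi\Phi e$. If $z$ is finite, then $F=\OO(\zeta^{-2})$ at infinity, and its only possible pole is $z$. The residue there is $\phi(z)\Phi(z)$, and
\begin{equation}\label{eq:Phiz}
\Phi(z)=\int_\Sigma\bar ef_zw\df x=\|e\|_w^2.
\end{equation}
If $z=\infty$, then $F$ has no poles and $\|e\|_w=1$. Expanding $\Phi$ at infinity gives $\zeta\Phi(\zeta)p_k(\zeta)\to-1$, so $F_1=-\phi(\infty)$. In both cases the right-hand side of \eqref{eq:res} is $\phi(z)\|e\|_w^2$. Using \eqref{eq:jump} to eliminate $e$ on the left-hand side, we obtain
\begin{equation}\label{eq:id1}
\int_\Sigma\frac{(\phi_+\Phi_+-\phi_-\Phi_-)(\overline{\Phi_+}-\overline{\Phi_-})}{4\pi^2w}\df x=\phi(z)\|e\|_w^2.
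\end{equation}

Next take $F(\zeta)=\phi(\zeta)\Phi(\zeta)\overline{\Phi(\bar\zeta)}/G(\zeta)$, which is $\OO(\zeta^{-2k-1})$ at infinity. Near an endpoint $c$, the modulus $|G|$ is comparable to $|\zeta-c|^{-1/2}$ or to $|\zeta-c|^{1/2}$. In either case, $F=\OO((1+|G|)^2/|G|)=\OO(|\zeta-c|^{-1/2})$. The same estimate shows that $|\Phi_\pm|^2/w$ is integrable. By \eqref{eq:res} and $G_\pm=\pm\im\pi w$,
\begin{equation}\label{eq:id2}
\int_\Sigma\frac{\phi_+\Phi_+\overline{\Phi_-}+\phi_-\Phi_-\overline{\Phi_+}}{2\pi^2w}\df x=-\sum_c\phi(c)\frac{|\Phi(c)|^2}{G'(c)},
\end{equation}
where $c$ now runs over the zeros of $G$ in $\compl\setminus\Sigma$. Adding twice \eqref{eq:id1} to \eqref{eq:id2} cancels the cross terms:
\begin{equation}\label{eq:planch}
\int_\Sigma\frac{\phi_+|\Phi_+|^2+\phi_-|\Phi_-|^2}{2\pi^2w}\df x+\sum_c\phi(c)\frac{|\Phi(c)|^2}{G'(c)}=2\phi(z)\|e\|_w^2.
\end{equation}
The lemma follows on taking real parts, since $G'(c)>0$.
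\end{proof}

\begin{lemma}\label{l:point}
For every $x\in\Sigma^\circ$,
\[
|e(x)|^2\le N(x)\le2\,\frac{W(x)}{w(x)}\,\|e\|_w^2\re U_x(z).
\]
\end{lemma}

\begin{proof}
Let $x\in(a_j,b_j)$. Lemma~\ref{l:rep} with $\phi=tU_x/(t+U_x)$ gives
\[
\int_\Sigma\frac{t\,N(y)w(y)}{1+\pi^2t^2w_j(y)^2(y-x)^2}\df y\le2\|e\|_w^2\re\frac{tU_x(z)}{t+U_x(z)}.
\]
Substitute $y=x+\xi/t$ and let $t\to\infty$. By Fatou's lemma, the lower limit of the left-hand side is at least
\[
N(x)w(x)\int_\real\frac{\df\xi}{1+\pi^2W(x)^2\xi^2}=\frac{N(x)w(x)}{W(x)}.
\]
The right-hand side tends to $2\|e\|_w^2\re U_x(z)$.
\end{proof}

The case $z=\infty$ gives explicit versions of the asymptotic estimates on which \eqref{eq:old} rests.

\begin{corollary}\label{c:poly}
Let $w=w_*$. Then $\|p_k\|_\Sigma\le\sqrt{2(g+1)}$ for all $k\ge0$. For all $k\ge1$ and $z\in\compl\setminus\Sigma$,
\begin{equation}\label{eq:rate}
\cE_k(z)\le\|e_{k,z}\|_\Sigma\le C(z)\ex^{-k\gamma(z)},\qquad
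C(z):=\frac{2\sqrt{g+1}\;d^g\,\ex^{g\gamma(z)}}{|R(z)|\,(1-\ex^{-\gamma(z)})}.
\end{equation}
\end{corollary}

\begin{proof}
The first claim is trivial for $k=0$. For $k\geq1$, it follows from \eqref{eq:env} and Lemma~\ref{l:point} with $z=\infty$.

Let $n\ge1$ and $\Phi=\cS[p_nw]$. Since $p_n$ is real, $|\Phi_+|=|\Phi_-|$, and the same lemma gives $|\Phi_\pm|\le\pi\sqrt{2wW}\le\sqrt2\,\pi W$. Thus $|R\Phi_\pm|\le\sqrt2\,|D_j|\le\sqrt2\,d^g$ on $(a_j,b_j)$. The function $R\Phi$ is bounded near $\Sigma$ and is $\OO(\zeta^{g-n})$ at infinity. So $\log|R\Phi|+(n-g)\gamma$ is subharmonic and bounded above in $\compl\setminus\Sigma$, and the maximum principle gives
\[
|\cS[p_nw](z)|\le\frac{\sqrt2\,d^g}{|R(z)|}\,\ex^{-(n-g)\gamma(z)}.
\]
The series $e_{k,z}=\sum_{n\ge k}\cS[p_nw](z)p_n$ therefore converges uniformly on $\Sigma$. Summing the bounds on its terms proves \eqref{eq:rate}.
\end{proof}

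\section{Error bounds for the Akhiezer iteration}\label{s:iter}

\subsection{Linear systems}
We can now prove the main result.

\begin{theorem}\label{t:main}
Let $w$ be reflectionless, $k\ge1$ and $z\in\compl\setminus\Sigma$. Then
\begin{equation}\label{eq:mainpt}
|e_{k,z}(x)|\le4\sqrt{\frac{W(x)}{w(x)}}\;\cE_k(z),\qquad x\in\Sigma^\circ.
\end{equation}
In particular, for the averaged Akhiezer weight $w=w_*$,
\begin{equation}\label{eq:main}
\cE_k(z)\le\|e_{k,z}\|_\Sigma\le4\sqrt{g+1}\;\cE_k(z).
\end{equation}
\end{theorem}

\begin{proof}
We use the notation \eqref{eq:N}. Fix $x\in\Sigma^\circ$, and set $t=|U_x(z)|$ and $u=U_x/(t+U_x)$. By Lemma~\ref{l:test}, $u\in\cA$ and
\[
|u(z)|\ge\frac12,\qquad|u_+|=|u_-|,\qquad\int_\Sigma|u_+|^2w\df y=\frac1{1+t}.
\]
Let $q\in\cP_k$ attain the minimum in \eqref{eq:bench}. The function $u\Phi(f_z-q)$ is $\OO(\zeta^{-2})$ at infinity, so \eqref{eq:res} and \eqref{eq:Phiz} give
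\[
u(z)\|e\|_w^2=\frac1{2\pi\im}\int_\Sigma(u_+\Phi_+-u_-\Phi_-)(f_z-q)\df y.
\]
We have $|\Phi_+|+|\Phi_-|\le2\pi w\sqrt N$. By the Cauchy--Schwarz inequality and Lemma~\ref{l:rep},
\[
\frac12\|e\|_w^2\le\cE_k(z)\int_\Sigma|u_+|\sqrt N\,w\df y\le\cE_k(z)\sqrt{\frac2{1+t}}\;\|e\|_w.
\]
Hence $(1+t)\|e\|_w^2\le8\,\cE_k(z)^2$. Since $\re U_x(z)\le t$, Lemma~\ref{l:point} now gives
\[
|e(x)|^2\le2\,\frac{W(x)}{w(x)}\,t\,\|e\|_w^2\le16\,\frac{W(x)}{w(x)}\,\cE_k(z)^2.
\]
This is \eqref{eq:mainpt}. The bound \eqref{eq:main} follows from \eqref{eq:env} and the continuity of $e$ on $\Sigma$.
\end{proof}

To pass to matrices that need not be normal, we use the following standard notion.

\begin{definition}
A compact set $X\subset\compl$ containing the spectrum of $\bA$ is \emph{$\kappa$-spectral} for $\bA$ if $\|r(\bA)\|_2\le\kappa\max_X|r|$ for every rational function $r$ without poles in $X$.
\end{definition}

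If $\bA=\bV\operatorname{diag}(\lambda_j)\bV^{-1}$, the spectrum is $\kappa$-spectral with $\kappa=\|\bV\|_2\|\bV^{-1}\|_2$. For arbitrary $\bA$, the numerical range is $(1+\sqrt2)$-spectral \cite{CrP}, and by Cauchy's formula every compact neighborhood of the spectrum is $\kappa$-spectral for some $\kappa$.

\begin{theorem}\label{t:matrix}
Let $w=w_*$, let $X$ be $\kappa$-spectral for $\bA\in\compl^{n\times n}$, and let $z\in\compl\setminus(\Sigma\cup X)$. For every $k\ge1$, the iterate \eqref{eq:iter} satisfies
\[
\|\bx_k-(\bA-z\bI)^{-1}\bb\|_2\le\kappa\,\|\bb\|_2\min\left\{4\sqrt{g+1}\,\cE_k(z),\;C(z)\ex^{-k\gamma(z)}\right\}\max_{\lambda\in X}\ex^{(k-1)\gamma(\lambda)+\gamma(\lambda,z)},
\]
with $C(z)$ as in \eqref{eq:rate}. In particular, \eqref{eq:new} holds if $\bA$ is normal with spectrum in $\Sigma$.
\end{theorem}

\begin{proof}
The rational function $e_{k,z}$ has a simple pole at $z$, a pole of order at most $k-1$ at infinity, and no others. Thus $\log|e_{k,z}|-(k-1)\gamma-\gamma(\cdot,z)$ is subharmonic in $\Omega$, and the maximum principle gives the Bernstein--Walsh inequality
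\[
|e_{k,z}(\lambda)|\le\|e_{k,z}\|_\Sigma\,\ex^{(k-1)\gamma(\lambda)+\gamma(\lambda,z)},\qquad\lambda\in\compl\setminus\{z\}.
\]
Combine this with $\|e_{k,z}(\bA)\|_2\le\kappa\max_X|e_{k,z}|$, \eqref{eq:rate} and \eqref{eq:main}. For the last claim, take $X=\Sigma$ and $\kappa=1$.
\end{proof}

For diagonalizable $\bA$, this gives \eqref{eq:old} for $w=w_*$ with $c/(1-\ex^\nu)$ replaced by $C(z)\max_j\ex^{\gamma(\lambda_j,z)}$, and with no condition at the endpoints.

\begin{remark}\label{r:bench}
The interpretation of $\cE_k(z)$ as a worst-case error is classical; compare \cite{Greenbaum}. Let $q$ be the best approximation in \eqref{eq:bench}. By the characterization theorem of \cite{RS}, there are finitely many points $x_i\in\Sigma$ and numbers $\mu_i>0$ with sum one such that $|f_z-q|=\cE_k(z)$ at each $x_i$ and $\sum_i\mu_i\overline{(f_z-q)(x_i)}\,p(x_i)=0$ for all $p\in\cP_k$. Take $\bA=\operatorname{diag}(x_i)$ and $\bb=(\sqrt{\mu_i})$. Then the distance from $(\bA-z\bI)^{-1}\bb$ to $\{p(\bA)\bb:p\in\cP_k\}$ is exactly $\cE_k(z)$.
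\end{remark}

Korous' comparison argument \cite[Theorem 7.1.3]{Szego} extends \eqref{eq:main} to other weights. The constant then depends on the weight, but still not on $k$ or $z$. The following covers every weight \eqref{eq:class} whose exponents all equal $-1$.

\begin{corollary}\label{c:korous}
Let $w=\rho w_*$ be a weight, where $\rho\ge\rho_0>0$ has Lipschitz constant $L$ on $\Sigma$. Then, for all $k\ge1$ and $z\in\compl\setminus\Sigma$,
\[
\|e_{k,z}\|_\Sigma\le\left(4+\sqrt2\,Ld\rho_0^{-3/2}\right)\sqrt{g+1}\;\cE_k(z).
\]
\end{corollary}

\begin{proof}
Let $e=e_{k,z}$, and mark with a star the objects belonging to $w_*$. Since $e-e^*\in\cP_k$, we have $e-e^*=\Pi_k^*e$. Since $e$ is orthogonal to $\cP_k$ with respect to $\rho w_*$, it follows that
\[
\rho(x)(e-e^*)(x)=\int_\Sigma K_k^*(x,y)(\rho(x)-\rho(y))e(y)w_*(y)\df y.
\]
The off-diagonal recurrence coefficients are at most $d/2$. By the Christoffel--Darboux formula and Corollary~\ref{c:poly},
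\[
|(x-y)K_k^*(x,y)|\le\frac d2\sqrt{2(g+1)}\left(|p_k^*(y)|+|p_{k-1}^*(y)|\right),\qquad x,y\in\Sigma.
\]
Hence $\rho_0\|e-e^*\|_\Sigma\le Ld\sqrt{2(g+1)}\,\|e\|_{w_*}$. To conclude, use $\sqrt{\rho_0}\,\|e\|_{w_*}\le\|e\|_w\le\cE_k(z)$ and \eqref{eq:main}.
\end{proof}

\subsection{Matrix function approximation}
To compute $f(\bA)\bb$, the method of \cite[Section 4.2]{BT} replaces $f$ by a linear combination $\tilde f$ of the functions $f_z$, obtained for instance by quadrature, and returns $(\Pi_k\tilde f)(\bA)\bb$. On one interval, truncated Chebyshev series are within a logarithmic factor of best approximation \cite[Chapter 16]{Trefethen}. The weight $w_*$ has the same property on any $\Sigma$, with a constant depending only on $g$.

\begin{theorem}\label{t:leb}
Let $w=w_*$, $k\ge1$ and $\Lambda_k=\sqrt{2(g+1)}\,(2+\log k)$. Then $\|\Pi_kf\|_\Sigma\le\Lambda_k\|f\|_\Sigma$ for every continuous $f$ on $\Sigma$. Consequently, if $\bA$ is normal with spectrum in $\Sigma$ and $f,\tilde f$ are continuous on $\Sigma$, then
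\[
\|f(\bA)\bb-(\Pi_k\tilde f)(\bA)\bb\|_2\le\left((1+\Lambda_k)\min_{q\in\cP_k}\|f-q\|_\Sigma+\Lambda_k\|f-\tilde f\|_\Sigma\right)\|\bb\|_2.
\]
\end{theorem}

\begin{proof}
Fix $x\in\Sigma^\circ$, and write $K=K_k(x,\cdot)$ and $s=s_x$. For $t>0$ and $z=x+\im\eta$ with $\eta>0$, Lemma~\ref{l:rep} with $\phi=1/(t+U_x)$ gives
\[
\int_\Sigma\frac{t\,|e_{k,z}|^2}{t^2+s^2}\,w\df y\le2\|f_z\|_w^2\re\frac1{t+U_x(z)}=2\imag G(z)\re\frac1{\eta t+\eta U_x(z)}.
\]
As $\eta\downarrow0$, the right-hand side tends to $2\pi^2w(x)W(x)$ by Lemma~\ref{l:test}(ii). For $y\ne x$, we have $\imag f_z(y)\to0$, while $\imag\cS[p_jw](z)\to\pi p_j(x)w(x)$. Hence $\imag e_{k,z}(y)\to-\pi w(x)K(y)$. By Fatou's lemma and \eqref{eq:env},
\begin{equation}\label{eq:kernel}
\int_\Sigma\frac{t\,K^2}{t^2+s^2}\,w\df y\le2\,\frac{W(x)}{w(x)}\le2(g+1),\qquad t>0.
\end{equation}

We split $\int_\Sigma|K|w\df y$ using the identity
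\[
1=\frac1{1+s^2}+\int_1^k\frac{2ts^2}{(t^2+s^2)^2}\df t+\frac{s^2}{k^2+s^2},
\]
and apply the Cauchy--Schwarz inequality to each part. By \eqref{eq:kernel} with $t=1$, the first term contributes at most $\sqrt{2(g+1)}$. For the second, $2ts\le t^2+s^2$, \eqref{eq:dist} and \eqref{eq:kernel} give
\[
\int_\Sigma\frac{2ts^2|K|}{(t^2+s^2)^2}\,w\df y\le\left(\int_\Sigma\frac{K^2w}{t^2+s^2}\df y\right)^{1/2}\left(\int_\Sigma\frac{s^2w}{t^2+s^2}\df y\right)^{1/2}\le\frac{\sqrt{2(g+1)}}{t}.
\]
So the second term contributes at most $\sqrt{2(g+1)}\log k$. By Corollary~\ref{c:poly}, $\|K\|_w^2=\sum_{j<k}p_j(x)^2\le2(g+1)k$. By \eqref{eq:dist} with $t=k$, the third term therefore contributes at most $\|K\|_w/\sqrt{1+k}\le\sqrt{2(g+1)}$.

Thus $\int_\Sigma|K|w\df y\le\Lambda_k$, which proves the first claim. The second follows from
\[
f-\Pi_k\tilde f=(f-q)-\Pi_k(f-q)+\Pi_k(f-\tilde f),\qquad q\in\cP_k.\qedhere
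\]
\end{proof}

\subsection{Complexity}
Using $w_*$ changes only the scalar coefficients of the iteration, so the vector work per step is the same as in \cite{BT}. Since $w_*$ is of the form \eqref{eq:class}, the Riemann--Hilbert method of \cite{BT0} applies to it. For fixed $\Sigma$ and $z$, that method computes the first $k$ recurrence coefficients and Stieltjes transforms in $\OO(k)$ operations. The closed formulae and the simplified Riemann--Hilbert problem in \cite{BT} concern other weights, so this scalar precomputation may cost more for $w_*$.

\section{Sharpness}\label{s:sharp}

In this section, $g\ge1$, $0\notin\Sigma$ and $z=0$, which is the case of the unshifted system $\bA\bx=\bb$. The worst-case error of \eqref{eq:iter} over Hermitian $\bA$ with spectrum in $\Sigma$ and unit vectors $\bb$ is $\|e_{k,0}\|_\Sigma$. For a weight $w$, define
\[
Q(w)=\limsup_{k\to\infty}\frac{\|e_{k,0}\|_\Sigma}{\cE_k(0)}.
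\]

\begin{definition}
We call $\Sigma$ \emph{nonresonant} if the masses $\omega_1,\dots,\omega_{g+1}$ that its equilibrium measure gives to its intervals are linearly independent over $\mathbb Q$.
\end{definition}

The following fact is known \cite{CSYZ}, and we include a short proof.

\begin{lemma}\label{l:generic}
For Lebesgue almost every choice of endpoints, $\Sigma$ is nonresonant.
\end{lemma}

\begin{proof}
The equilibrium density is $|D|/(\pi|R|)$, where the monic polynomial $D$ is determined by the nonsingular linear system $\int_{b_j}^{a_{j+1}}D/R\df x=0$, $j=1,\dots,g$. So the $\omega_j$ are real-analytic functions on the connected set of endpoint configurations. Fix $j$ and shrink all the other intervals to points. The equilibrium energy stays bounded by that of $[a_j,b_j]$, while a mass $\omega$ on an interval of length $\ell$ has energy at least $\omega^2\log(1/\ell)$. Hence $\omega_j\to1$ and the other masses tend to zero. Thus no nontrivial integer combination of the masses vanishes identically, and each of these countably many combinations vanishes only on a null set.
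\end{proof}

The set $\widehat\Sigma=\{1/x:x\in\Sigma\}$ is again a union of $g+1$ intervals. Let $\widehat w_j$, $\widehat w_*$ and $\widehat W$ be the functions of Section~\ref{s:weights} for this set. The next lemma is proved in Appendix~\ref{ap:lower}.

\begin{lemma}\label{l:lower}
Let $\Sigma$ be nonresonant, and let $w$ be a weight of the form \eqref{eq:class}. Then
\[
Q(w)\ge\frac12\sqrt\sigma,\qquad\sigma:=\inf\frac{\widehat W}{\widehat w_*}.
\]
If some exponent in \eqref{eq:class} equals $1$, then $Q(w)=\infty$.
\end{lemma}

\begin{theorem}\label{t:sharp}
Let $g\ge1$.
\begin{enumerate}
\item[(i)] For almost every $\Sigma$ with $0\notin\Sigma$, a weight \eqref{eq:class} has $Q(w)<\infty$ if and only if all its exponents equal $-1$.
\item[(ii)] For every $\varepsilon>0$, there is a union $\Sigma$ of $g+1$ intervals, with $0$ in one of its gaps, such that $Q(w)\ge(\frac12-\varepsilon)\sqrt{g+1}$ for every weight $w$ of the form \eqref{eq:class}.
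\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Corollary~\ref{c:korous} and Lemmas~\ref{l:generic} and~\ref{l:lower}.

For (ii), let $\ell$, $\Delta$ and $\hat d$ be the largest interval length, the smallest gap length and the diameter of $\widehat\Sigma$. On the $j$th interval of $\widehat\Sigma$, the numerator of $\widehat w_j$ has modulus at least $\Delta^g$. For $i\ne j$, the numerator of $\widehat w_i$ vanishes at an endpoint of this interval, so it has modulus at most $\ell\hat d^{\,g-1}$ there. Hence
\[
\sigma\ge\frac{g+1}{1+g\ell\hat d^{\,g-1}\Delta^{-g}}.
\]
For any $\delta>0$, the sets $\Sigma$ that have $0$ in a gap and satisfy $g\ell\hat d^{\,g-1}\Delta^{-g}<\delta$ form a nonempty open family. By Lemma~\ref{l:generic}, one of them is nonresonant. Take $\delta$ small and apply Lemma~\ref{l:lower}.
\end{proof}

\section{Examples}\label{s:examples}

For $g=0$, the weight $w_*$ is the Chebyshev weight, and \eqref{eq:iter} is the modified Chebyshev iteration of \cite{BT}. Theorem~\ref{t:main} places it within a factor $4$ of \eqref{eq:bench} for all complex shifts off the interval. For real $z$, the Chebyshev series of $f_z$ gives $\|e_{k,z}\|_\Sigma=2\ex^{-k\gamma(z)}/(|R(z)|(1-\ex^{-\gamma(z)}))$, so the second inequality in \eqref{eq:rate} is an equality.

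For $g=1$, which is the basic indefinite case, the Akhiezer weight and its averaged version are
\[
w_2(x)=\frac{|x-b_1|}{\pi|R(x)|},\qquad w_*(x)=\frac{\left|x-\frac12(b_1+a_2)\right|}{\pi|R(x)|}.
\]
Averaging moves the zero of the numerator from the edge of the gap to its midpoint. With $w_*$, the error is within a factor $4\sqrt2<5.66$ of \eqref{eq:bench} for any two intervals. With $w_2$, the bound \eqref{eq:mainpt} gives the factor $4$ on $[a_2,b_2]$ and the factor $4\sqrt{(a_2-x)/(b_1-x)}$ at $x\in[a_1,b_1)$. By Theorem~\ref{t:sharp}(i), for almost every $\Sigma$ with $0\notin\Sigma$, the second factor cannot be replaced by a bounded one.

\section{Discussion and open questions}\label{s:discuss}

Theorems~\ref{t:main} and~\ref{t:sharp} show that the best factor attainable by \eqref{eq:iter} with weights \eqref{eq:class}, uniformly over unions of $g+1$ intervals, lies between $\frac12\sqrt{g+1}$ and $4\sqrt{g+1}$. We have not determined the exact constant. The lower bound concerns truncated orthogonal expansions for a fixed weight. It leaves open whether another inner product-free method with bounded storage can stay within an absolute constant of $\cE_k(z)$ at every step.

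Our benchmark is the worst case over $\Sigma$. For a particular matrix, methods with inner products can do better by adapting to the spectrum. Also, all our bounds assume exact arithmetic and exact coefficients. The bound $\|p_k\|_\Sigma\le\sqrt{2(g+1)}$ may be useful in a rounding error analysis that is uniform in the geometry.

\appendix

\section{Proof of Lemma~\ref{l:lower}}\label{ap:lower}

The construction follows Widom's method \cite{Widom}. We choose a subsequence of degrees along which the error has a prescribed envelope, and we compare the error with a flatter competitor.

\subsection{Inversion}
Let $y=1/x$. Then $v(y)=w(1/y)/y^2$ is a weight of the form \eqref{eq:class} on $\widehat\Sigma$, with the same exponents at corresponding endpoints. Let $\cL_k=\operatorname{span}\{1,y^{-1},\dots,y^{1-k}\}$, and let $T_k$ be the orthogonal projection of $L^2_v(\widehat\Sigma)$ onto $\cL_k$. Then
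\[
\hat e_k(y):=e_{k,0}(1/y)=y-T_ky,\qquad\cE_k(0)=\min_{q\in\cL_k}\|y-q\|_{\widehat\Sigma}.
\]
For the rest of the proof, $\Omega$, $\gamma$, $R$, $D_j$, $D_*$, $w_j$, $w_*$ and $W$ refer to $\widehat\Sigma$.

Let $M=\sup W/v$, which is finite exactly when all exponents equal $-1$. Choose $i$ such that $M$ is the supremum of $w_i/v$ over the $i$th interval. The weight $\mu=\frac12(w_*+w_i)$ is reflectionless, with numerator $D=\frac12(D_*+D_i)$. Since $|D|\geq|D_*|/2$ on $\widehat\Sigma$, the zeros $c_1,\dots,c_g$ of $D$ lie in $\Omega$. Moreover,
\begin{equation}\label{eq:profiles}
\sup\frac\mu v\ge\frac M2,\qquad\frac{w_*^2}{\mu v}\le\frac{2w_*}v\le\frac{2M}\sigma.
\end{equation}

\subsection{A function with prescribed modulus}
The ratio $\mu/v$ extends to a zero-free meromorphic function near $\widehat\Sigma$. Its only poles are simple ones, at the endpoints with exponent $1$. Let $H$ solve the Dirichlet problem in $\Omega$ with boundary data $\frac12\log(\mu/v)$. Then $H(y)=-\frac12\log|y-c|+\OO(1)$ near each such endpoint $c$, and $H$ is bounded near the other endpoints. Consider
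\begin{equation}\label{eq:logpsi}
(k-1)\gamma(\cdot,0)+\gamma(\cdot,\infty)-\sum_{j=1}^g\gamma(\cdot,c_j)+H+H_k,
\end{equation}
where $H_k$ is a real linear combination of the harmonic measures of the first $g$ intervals. Its boundary function $\epsilon_k$ is constant on each interval.

By conformal invariance, the conjugate periods of $\gamma(\cdot,0)$ around the intervals of $\widehat\Sigma$ are, up to order and sign, the numbers $2\pi\omega_j$. Since $\Sigma$ is nonresonant and $\sum_j\omega_j=1$, any $g$ of the $\omega_j$ together with $1$ are linearly independent over $\mathbb Q$. By Kronecker's theorem, there is a sequence of $k\to\infty$ along which the conjugate periods of \eqref{eq:logpsi} around the first $g$ intervals, computed with $H_k=0$, tend to zero modulo $2\pi$. From now on, $k$ belongs to this sequence.

The period matrix of the first $g$ harmonic measures is nonsingular. So we can choose $H_k$, with $\epsilon_k\to0$, such that these $g$ periods lie in $2\pi\mathbb Z$. The periods around the logarithmic singularities lie in $2\pi\mathbb Z$, and hence so does the period around the last interval. Therefore \eqref{eq:logpsi} equals $\log|\psi_k|$ for a single-valued meromorphic function $\psi_k$ on $\Omega$.

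Normalize $\psi_k(y)\sim\tau_ky$ at infinity with $\tau_k>0$. Since \eqref{eq:logpsi} is symmetric under conjugation, $\psi_k(\bar y)=\overline{\psi_k(y)}$. Put $\chi_k=\psi_kD_*/D$, in which the zeros of $D$ are cancelled. Both $\psi_k$ and $\chi_k$ are asymptotic to $\tau_ky$ at infinity, have a pole of order at most $k-1$ at $0$, and have no other poles in $\Omega$. On the interior of $\widehat\Sigma$,
\begin{equation}\label{eq:moduli}
\psi_{k,+}\psi_{k,-}=|\psi_{k,\pm}|^2=\ex^{2\epsilon_k}\frac\mu v,\qquad
\chi_{k,+}\chi_{k,-}=|\chi_{k,\pm}|^2=\ex^{2\epsilon_k}\frac{w_*^2}{\mu v}.
\end{equation}

\subsection{Approximation by Laurent polynomials}
Let $\psi$ be either $\psi_k$ or $\chi_k$. Let $P\in\tau_ky+\cL_k$ be the function for which $\psi-P$ is analytic in $\Omega$ and vanishes at infinity. We claim that
\begin{equation}\label{eq:faber}
\|\psi_++\psi_--P\|_{\widehat\Sigma}\to0.
\end{equation}
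Let $r$ be the meromorphic extension of $\psi_+\psi_-$ given by \eqref{eq:moduli}. Fix a union $\Gamma$ of counterclockwise curves, one around each interval. Take them so close to $\widehat\Sigma$ that $r$ is defined on and inside them, and that $0$ and the zeros of $DD_*$ lie outside.

The function $\psi+r/\psi$ has the same boundary value $\psi_++\psi_-$ from both sides, and it is $\OO(|y-c|^{-1/2})$ at each endpoint $c$. It is therefore analytic inside $\Gamma$. For $y\in\widehat\Sigma$, Cauchy's formula gives
\[
\psi_+(y)+\psi_-(y)=\frac1{2\pi\im}\int_\Gamma\frac{\psi(\zeta)+r(\zeta)/\psi(\zeta)}{\zeta-y}\df\zeta
=P(y)+\frac1{2\pi\im}\int_\Gamma\frac{r(\zeta)\df\zeta}{\psi(\zeta)(\zeta-y)}.
\]
On $\Gamma$, the function $r$ is bounded uniformly in $k$, and $|\psi|$ grows exponentially in $k$ by \eqref{eq:logpsi}. This proves \eqref{eq:faber}.

If $M<\infty$, then \eqref{eq:faber} for $\chi_k$, together with \eqref{eq:profiles} and \eqref{eq:moduli}, yields
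\begin{equation}\label{eq:upperE}
\limsup_k\tau_k\cE_k(0)\le2\sqrt{2M/\sigma}.
\end{equation}
Whether or not $M$ is finite, \eqref{eq:logpsi} gives $\tau_k=\OO(\ex^{k\gamma(\infty,0)})$. By conformal invariance, $\gamma(\infty,0)$ is the value at $0$ of the Green's function of the original set $\Sigma$ with pole at infinity. So \eqref{eq:rate} gives
\begin{equation}\label{eq:boundedE}
\tau_k\cE_k(0)=\OO(1).
\end{equation}

\subsection{The error of the iteration}
Let $\Psi_k=\psi_{k,+}+\psi_{k,-}$ and $q\in\cL_k$. The function $qD/(R\psi_k)$ is analytic in $\Omega$, is $\OO(y^{-2})$ at infinity, and is $\OO(|y-c|^{-1/2})$ at each endpoint $c$. By \eqref{eq:moduli} and \eqref{eq:res},
\[
\int_{\widehat\Sigma}q\,\Psi_k\,\ex^{-2\epsilon_k}v\df y=\int_{\widehat\Sigma}q\left(\frac1{\psi_{k,+}}+\frac1{\psi_{k,-}}\right)\mu\df y=0.
\]
Thus $T_k\Psi_k=T_k((1-\ex^{-2\epsilon_k})\Psi_k)$. The norms $\|\Psi_k\|_v$ are bounded by \eqref{eq:moduli}, so $\|T_k\Psi_k\|_v\to0$. With $P$ the Laurent polynomial attached to $\psi_k$, we have $\tau_k\hat e_k=P-T_kP$. Hence \eqref{eq:faber} gives
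\begin{equation}\label{eq:L2}
\|\tau_k\hat e_k-\Psi_k\|_v\to0.
\end{equation}

Let $J$ be a nondegenerate closed interval in the interior of $\widehat\Sigma$. On $J$ we have $\Psi_k=2\ex^{\epsilon_k}\sqrt{\mu/v}\,\cos\theta_k$, where $\theta_k$ is a smooth argument of $\psi_{k,+}$. By the Cauchy--Riemann equations and \eqref{eq:logpsi},
\[
\theta_k'=-(k-1)\,\partial_n\gamma(\cdot,0)+\OO(1)\qquad\text{uniformly on }J,
\]
and the upward normal derivative $\partial_n\gamma(\cdot,0)$ is positive and continuous on $J$. So for each $\eta\in(0,1)$, the measure of $\{y\in J:|\cos\theta_k(y)|\ge1-\eta\}$ stays bounded away from zero as $k\to\infty$. By \eqref{eq:L2},
\[
\liminf_k\tau_k\|\hat e_k\|_{\widehat\Sigma}\ge2(1-\eta)\min_J\sqrt{\mu/v}.
\]
Since $J$ and $\eta$ are arbitrary, \eqref{eq:profiles} gives
\[
\liminf_k\tau_k\|e_{k,0}\|_\Sigma\ge2\sqrt{\sup\mu/v}\ge\sqrt{2M}.
\]
If $M<\infty$, this and \eqref{eq:upperE} show that $Q(w)\ge\frac12\sqrt\sigma$. If $M=\infty$, this and \eqref{eq:boundedE} show that $Q(w)=\infty$. \qed

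\end{document}
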